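# Score matching learns dense nonlinear additive noise models without the curse of dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the causal order of a non-linear additive Gaussian noise model can be learned with polynomially many samples and operations, even if the graph is dense and the link functions are nonparametric. We assume dimension-free bounds on two derivatives and a margin of non-linearity, together with either bounded depth or weak coupling. The main ingredient is a dimension-free Weierstrass theorem: under a model of bounded depth, every Lipschitz function is close to a polynomial whose degree does not depend on the number of variables. Conversely, under strong coupling, unbounded depth forces a super-polynomial sample size. For stable analytic models of any depth, a quasi-polynomial sample determines the whole graph.

## 1 Introduction

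We ask how many observations are needed to order $d$ variables causally when each may have $\Theta(d)$ direct causes. We work in the non-linear additive Gaussian noise model, whose Directed Acyclic Graph (DAG) is identifiable [1, 2].

Rolland et al. [3] showed that the leaves of this graph can be read from the score $\nabla\log p$, with the aim of scaling provable causal discovery to high dimensions. Their method avoids any search over graphs, but it must estimate a function of $d$ variables. For an arbitrary input distribution, this takes a sample exponential in $d$, even for Lipschitz functions. Existing guarantees accordingly impose a structure such as additivity [4], pay the exponential price [5], or depend on the capacity of a network class [6].

There is one classical exception. Under a Gaussian distribution, Lipschitz functions are close to polynomials of bounded degree, which can be learned efficiently [7]. This does not apply directly. The law of a non-linear model is not log-concave and can be almost singular to every Gaussian. Its noise is Gaussian, but computing the noise requires the unknown link functions, and an error $\eta$ in each of them moves the noise vector by $\eta\sqrt d$.

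We show that acyclicity overcomes this difficulty. Passing from polynomials in the noise to polynomials in the data is a triangular operation, and it can be approximately inverted at a cost independent of $d$. Our contributions are the following.

- We prove a dimension-free polynomial approximation theorem for additive Gaussian noise models of bounded depth (Theorem 1).
- We deduce that score matching with polynomials finds an exact topological order with $d^{O(1)}$ samples and operations, at bounded depth and any coupling strength, or at weak coupling and any depth (Theorem 2). To our knowledge, this is the first such worst-case guarantee for nonparametric link functions of unboundedly many parents.
- For stable analytic models of any depth, we recover every edge of inverse-polynomial strength from $d^{O(\log^2 d)}$ samples (Theorem 3).
- We show that under strong coupling the exponent must grow exponentially with the depth (Theorem 4). In that regime, the sample complexity is polynomial if and only if the depth is bounded.

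These are results about complexity. The exponent we obtain for bounded depth is very large, and the estimator of Theorem 3 is not computationally efficient.

## 2 Preliminaries

### 2.1 Dense non-linear additive Gaussian noise models

Let $d\ge2$ and
$$X_i=f_i(X_{\mathrm{pa}(i)})+\sigma_i\xi_i,\qquad i=1,\dots,d,\tag{1}$$
where $\mathrm{pa}(i)$ is the parent set in a DAG, the $\xi_i$ are independent standard Gaussians, and $f_i\in C^2$. We view $f$ as a map $\mathbb R^d\to\mathbb R^d$ with Jacobian $\nabla f$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the $L^2$ norm under the model. Put
$$\Sigma=\mathrm{diag}(\sigma_i),\qquad S(x)=\Sigma^{-1}(x-f(x)),\qquad T=S^{-1}.$$
Then $X=T(\xi)$ has density $p\propto e^{-|S|^2/2}$, and its score has components $s_j=-\langle\partial_jS,S\rangle$.

Remove all leaves of the graph at once, and repeat until no node is left. The number $D$ of rounds is the *depth*. The removed sets $B_D,B_{D-1},\dots,B_1$ are the *layers*. Edges go from lower to higher layers, so the layers give a topological order. The set $A_l=B_1\cup\dots\cup B_l$ is *ancestral*, meaning that it contains the parents of its members, and its set of leaves is $B_l$. The marginal on an ancestral set is again of the form (1).

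Let $\Delta^2_{j,h}g(x)=g(x+he_j)-2g(x)+g(x-he_j)$. We measure the non-linear influence of $j$ on a set $B$ by
$$\nu(j,B)^2=\max_{0\le h\le1}\ \sum_{i\in B}\|\Delta^2_{j,h}f_i(X)\|^2 .$$
The assumption in [3] is that $\nu(j,\{i\})>0$ for every edge $j\to i$. For $L\ge1$, $\rho>0$ and $0<\kappa\le1$, we assume:

- **(A1)** $1/L\le\sigma_i\le L$ for all $i$, and $\|\nabla f(x)\|_{\rm op}\le\rho$ for all $x$.
- **(A2)** $\mathbb E|\partial_j\nabla f(X)|^2\le\rho^2$ for all $j$.
- **(A3)** $\nu(j,B_{l+1})\ge\kappa\rho$ for all $l<D$ and $j\in B_l$.

Thus $\rho$ is the coupling strength and $\kappa$ is the relative margin of non-linearity. Conditions (A1) and (A2) pass to ancestral sets. Under (A1), $S$ is $K$-Lipschitz with $K=L(1+\rho)$.

No single edge needs to be strong. For example, take unit variances and layers of width $m$. Let $f^0$ send each layer to the next by $x\mapsto O\sin x$, where $O$ is orthogonal with entries $\pm m^{-1/2}$. Let $g$ be any map that respects the layers and satisfies (A1) and (A2) with constant $1/4$. Then $f=\frac\rho2(f^0+g)$ satisfies (A1)–(A3) with $\kappa=1/20$.

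### 2.2 Score matching with polynomials

Let $\mathcal P_M(A)$ be the polynomials of degree at most $M$ in the variables $x_A$. We omit $A$ when it contains all nodes. Integration by parts gives $\mathbb E\,\partial_jP=-\mathbb E[s_jP]$, and hence Hyvärinen's identity [8]:
$$-\mathbb E[2\partial_jP+P^2]=\|s_j\|^2-\|s_j-P\|^2.\tag{2}$$

Let $H_\alpha(\xi)$, $\alpha\in\mathbb N^d$, be the monic Hermite polynomials. They form an orthogonal basis of $L^2$, with $\|H_\alpha\|^2=\alpha!$. Let $\Pi_m$ be the projection onto those of degree at most $m$, with $\Pi_{-1}=0$. We call $\varphi(\xi)$ *regular* if it is $C^1$ and $\varphi,\nabla\varphi\in L^2$. Since $\partial_iH_\alpha=\alpha_iH_{\alpha-e_i}$, regular functions satisfy
$$\|(1-\Pi_m)\varphi\|\le\frac{\|(1-\Pi_{m-1})\nabla\varphi\|}{\sqrt{m+1}},\qquad \|\Pi_{m-1}\nabla\varphi\|\le\sqrt m\,\|\Pi_m\varphi\|.\tag{3}$$
The first inequality with $m=0$ is the Gaussian Poincaré inequality.

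## 3 Causal discovery via polynomial score matching

We first give a leaf criterion that needs only $L^2$ accuracy. We then show that polynomials of bounded degree provide this accuracy.

### 3.1 Deduce the leaves from the score

**Lemma 1.** *Under (A1), $\mathbb E|g(X+z)|\le e^{K^2|z|^2/2}\|g(X)\|$ for every measurable $g$ and every $z\in\mathbb R^d$.*

*Proof.* Put $u=S(X-z)-S(X)$. Then $|u|\le K|z|$, and $u_i$ depends only on the parents of $i$. We have
$$\big(p(X-z)/p(X)\big)^2=e^{-2\langle\xi,u\rangle-2|u|^2}\,e^{|u|^2}.$$
The first factor has mean one, as is seen by integrating the $\xi_i$ in reverse topological order. The claim follows from Cauchy–Schwarz. ∎

For an ancestral set $A$ and $j\in A$, let $s_j$ denote the score of the marginal on $A$, and define
$$J_j=\|s_j\|^2,\qquad v_j=\mathbb E\,\mathrm{Var}(X_j\mid X_{A\setminus j}),\qquad \Gamma_j(A)=J_j-1/v_j .$$

**Lemma 2.** *Assume (A1) and (A3), and let $j\in A_l$. If $j\in B_l$, then $\Gamma_j(A_l)=0$. Otherwise, with $Z$ a standard Gaussian,*
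$$\Gamma_j(A_l)\ \ge\ \gamma:=\tfrac14e^{-K^2}\Big[\mathbb E\Big(\frac{\kappa^2\rho}{2L^3}|Z|-L^2\rho^2\Big)_+\Big]^2>0 .$$
*In particular, $\gamma\ge c\kappa^4\rho^2$ when $\rho\le c\kappa^2$, for some $c=c(L)>0$.*

*Proof.* We work in the marginal on $A=A_l$. For a leaf, $J_j=\sigma_j^{-2}$ and $v_j=\sigma_j^2$.

For general $j$, let $R=X_j-\mathbb E[X_j\mid X_{A\setminus j}]$ and $r=s_j+R/v_j$. Integration by parts gives $\mathbb E[s_jR]=-1$, so $\Gamma_j=\|r\|^2\ge0$. The terms $\xi_i\partial_jS_i$ are martingale differences along a topological order. Hence $J_j=\mathbb E|\partial_jS|^2\le\sigma_j^{-2}+b$, where $b=L^2\rho^2$. Since also $v_j\le\sigma_j^2$,
$$1/v_j\in[\sigma_j^{-2},\sigma_j^{-2}+b].$$

Suppose that $j\notin B_l$. Let $B\subset A$ be the layer following that of $j$, and let $h$ attain $\nu(j,B)$. Put $u_\pm=S(X\pm he_j)-S(X)$ and $w=u_++u_-$. Computing $\Delta^2_{j,h}\log p(X)$ once from $S$ and once by integrating $s_j$ gives
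$$-\langle\xi,w\rangle-\frac{|u_+|^2+|u_-|^2}{2}=-\frac{h^2}{v_j}+\int_0^h\big[r(X+te_j)-r(X-te_j)\big]dt .$$
Both $|u_\pm|^2$ and $h^2/v_j$ lie in $h^2[\sigma_j^{-2},\sigma_j^{-2}+b]$. By Lemma 1,
$$\mathbb E\big(|\langle\xi,w\rangle|-b\big)_+\le2e^{K^2/2}\sqrt{\Gamma_j}.$$

The coordinate $w_i=-\Delta^2_{j,h}f_i/\sigma_i$ depends only on the layers before $i$, and it vanishes on the layers before $B$. By conditional Jensen, we may drop the layers after $B$ from the left side. Given the layers before $B$, the remaining term is $\mathcal N(0,|w_B|^2)$. A second application of Jensen's inequality bounds the left side below by $\mathbb E(|Z|\,\mathbb E|w_B|-b)_+$. Finally, $|w_B|\le2L\rho$ and $\mathbb E|w_B|^2\ge\kappa^2\rho^2/L^2$, so $\mathbb E|w_B|\ge\kappa^2\rho/(2L^3)$. ∎

**Discussion:** $\Gamma_j$ is the slack in the Cramér–Rao inequality. It vanishes exactly when $\partial_js_j$ is constant, so Lemma 2 is an integrated form of the criterion in [3]. Algorithm 1 estimates its two terms by score matching and least squares. We write $\hat{\mathbb E}$ for the average over $n$ independent observations.

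> **Algorithm 1: Polynomial score matching order search**
>
> Input: data, degree $M$, margin $\gamma$. Set $A=\{1,\dots,d\}$. While $A\ne\emptyset$:
>
> 1. For each $j\in A$, compute $\hat J_j=\max_{P\in\mathcal P_M(A)}-\hat{\mathbb E}[2\partial_jP+P^2]$.
> 2. For each $j\in A$, compute $\hat v_j=\min_{P\in\mathcal P_M(A\setminus j)}\hat{\mathbb E}(X_j-P)^2$.
> 3. Output $\{j\in A:\hat J_j-1/\hat v_j<\gamma/2\}$ as a layer and remove it from $A$. Abort if it is empty.
>
> Let $\hat s_j$ be the maximizer in the first round, and $\hat f_j$ the minimizer in the round that removes $j$.

### 3.2 Dimension-free approximation by polynomials

Let $Y=\Sigma^{-1}X$, regarded as a function of $\xi$. Polynomials in $X$ and in $Y$ form the same spaces, and $Y_i-\xi_i$ depends only on the noise in the layers before $i$.

**Theorem 1.** *For all $D$, $\Lambda$ and $\omega>0$ there is an integer $M$, independent of $d$, with the following property. If the model (1) has depth at most $D$ and $Y$ is a $\Lambda$-Lipschitz function of $\xi$, then every regular $\varphi$ satisfies*
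$$\min_{P\in\mathcal P_M}\|\varphi(\xi)-P(Y)\|\le\omega\,\|\nabla\varphi\|.\tag{4}$$

Under (A1) we can take $\Lambda=L^2\sum_{r<D}\rho^r$, because $\nabla Y=\Sigma^{-1}(I-\nabla f)^{-1}\Sigma$ and $(\nabla f)^D=0$.

The *type* of $\alpha\in\mathbb N^d$ is the vector $k\in\mathbb N^D$ with $k_l=\sum_{i\in B_l}\alpha_i$. Its degree is $\sum_lk_l$. Write $k'\prec k$ if $k'_l<k_l$ at the *largest* index $l$ where the two differ. This is a well-ordering of $\mathbb N^D$. Let $\mathcal H_k$ be the span of the $H_\alpha$ of type $k$, and let $\mathcal H_{\prec k}$ be the closed span of those of smaller type. The latter space can contain Hermite polynomials of arbitrarily large degree.

**Lemma 3.** *If $\alpha$ has type $k$, then $Y^\alpha-H_\alpha(\xi)\in\mathcal H_{\prec k}$.*

*Proof.* We use induction on the number of layers. Split $\alpha=(\alpha',\alpha'')$ and $\xi=(\xi',\xi'')$, where the second parts belong to the last layer. On that layer, $Y$ equals $\xi''$ plus a function of $\xi'$. Therefore
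$$Y^\alpha=Y^{\alpha'}H_{\alpha''}(\xi'')+\sum_{\mu}c_\mu(\xi')H_\mu(\xi''),$$
where the sum is over $\mu$ of degree less than $k_D$, and the $c_\mu$ have polynomial growth. The sum lies in $\mathcal H_{\prec k}$ whatever the $c_\mu$ are. Apply the induction hypothesis to $Y^{\alpha'}$, which is a function of $\xi'$. ∎

This suggests replacing each $H_\alpha(\xi)$ by $Y^\alpha$. For a linear combination, however, the remainder can be as large as a power of $d$. We remove its large part using the Appell polynomials of $Y$ [9]. For a symmetric tensor $a$ of order $m$, let
$$P_a(y)=\Big\langle a,\ \nabla_t^m\frac{e^{\langle t,y\rangle}}{\mathbb E\,e^{\langle t,Y\rangle}}\Big|_{t=0}\Big\rangle .$$
By the Leibniz rule, $P_a(y)$ equals $\langle a,y^{\otimes m}\rangle$ plus a combination of proper divisors of the monomials in $\langle a,y^{\otimes m}\rangle$. The next bound iterates the Poincaré inequality, as in [10, 11].

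**Lemma 4.** *For $m\ge1$, we have $\|P_a(Y)\|\le\|\nabla_\xi[P_a(Y)]\|\le m!\,\Lambda^m|a|$.*

*Proof.* The generating function has mean one, so $\mathbb EP_a(Y)=0$, and the first inequality is Poincaré's. Differentiating the generating function in $y_i$ multiplies it by $t_i$. Hence $\partial_iP_a=mP_{a_i}$, where $a_i=a(e_i,\cdot)$ and $\sum_i|a_i|^2=|a|^2$. By the chain rule,
$$\|\nabla_\xi[P_a(Y)]\|^2\le\Lambda^2m^2\sum_i\|P_{a_i}(Y)\|^2 .$$
Conclude by induction, starting from $P_a=a$ at order zero. ∎

*Proof of Theorem 1.* Fix $D$ and $\Lambda$. We prove the following statement by induction on $k$ along $\prec$.

> For every $\omega>0$ there is an integer $M(k,\omega)$ such that, in every admissible model of any dimension, each $\varphi\in\mathcal H_k$ is within $\omega\|\varphi\|$ of a polynomial in $Y$ of degree at most $M(k,\omega)$.

The case $k=0$ is trivial. Let $k$ have degree $m\ge1$, and let $\varphi=\sum c_\alpha H_\alpha\in\mathcal H_k$ have norm one. Take the symmetric tensor $a$ with $\langle a,y^{\otimes m}\rangle=\sum c_\alpha y^\alpha$. Then $|a|^2=\sum c_\alpha^2\,\alpha!/m!=1/m!$. Set
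$$R=\varphi-P_a(Y).$$
A proper divisor of a monomial of type $k$ has smaller type. Lemma 3 therefore gives $R\in\mathcal H_{\prec k}$. Moreover $\mathbb ER=0$, and Lemma 4 gives
$$\|R\|\le\|\nabla R\|\le b_m:=\sqrt m+\sqrt{m!}\,\Lambda^m .$$

Let $N=\lceil4b_m^2/\omega^2\rceil$. By (3), $\|R-\Pi_NR\|\le\omega/2$. The function $\Pi_NR$ is a sum of at most $(N+1)^D$ orthogonal components $R_{k'}\in\mathcal H_{k'}$, each with $k'\prec k$ and norm at most $b_m$. Apply the induction hypothesis to each with accuracy $\omega'=\omega/(2b_m(N+1)^D)$, and add the resulting polynomials to $P_a$. The total error is at most $\omega$. So we can take
$$M(k,\omega)=\max\big(m,\ \max\{M(k',\omega'):k'\prec k,\ \deg k'\le N\}\big).$$
This is a maximum over a finite set that does not depend on the model or on $d$. The induction is complete.

Now let $\varphi$ be regular, with $\mathbb E\varphi=0$ without loss of generality. Truncate it at degree $N=\lceil4/\omega^2\rceil$, which costs at most $\frac\omega2\|\nabla\varphi\|$. At most $(N+1)^D$ components remain, each of norm at most $\|\nabla\varphi\|$. Approximate each with accuracy $\omega/(2(N+1)^D)$. ∎

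When the coupling is weak, a dimension count gives explicit constants at any depth.

**Lemma 5.** *Suppose that $\|\nabla Y-I\|_{\rm op}\le\lambda$ everywhere, $M\ge1$ and $M\lambda\le1/4$. Then (4) holds with $\omega=M^{-1/2}+4M\lambda$. Moreover, $\|(\nabla P)(Y)\|\le4\sqrt M\,\|P(Y)\|$ for all $P\in\mathcal P_M$.*

*Proof.* Let $\theta_m=(1-2\lambda)^{-m}-1$, so that $\theta_m\le4m\lambda\le1$ for $m\le M$. We show by induction that
$$\|(1-\Pi_m)P(Y)\|\le\theta_m\|\Pi_mP(Y)\|\qquad\text{for all }P\in\mathcal P_m.\tag{5}$$
This is clear for $m=0$. For $m\ge1$, let $u=(\nabla P)(Y)$ and $b=\|\Pi_{m-1}u\|$. The induction hypothesis, applied to each coordinate, gives $\|(1-\Pi_{m-1})u\|\le\theta_{m-1}b$ and $\|u\|\le2b$. Thus $\nabla_\xi[P(Y)]$ is within $2\lambda b$ of $u$. By (3),
$$\sqrt m\,\|(1-\Pi_m)P(Y)\|\le(\theta_{m-1}+2\lambda)b,\qquad \sqrt m\,\|\Pi_mP(Y)\|\ge(1-2\lambda)b .$$
Since $(\theta_{m-1}+2\lambda)/(1-2\lambda)=\theta_m$, this proves (5). The second inequality also gives the bound on $\|u\|$.

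As $Y$ has a density, (5) shows that $P\mapsto\Pi_MP(Y)$ is injective. It maps $\mathcal P_M$ into a space of the same dimension, so it is onto. For centered $\varphi$, choose $P$ with $\Pi_MP(Y)=\Pi_M\varphi$. Then $\|\varphi-P(Y)\|\le\|(1-\Pi_M)\varphi\|+\theta_M\|\varphi\|$, and (3) concludes the proof. ∎

### 3.3 Sample complexity

**Theorem 2.** *Assume (A1)–(A3) and let $0<\delta<1$. In each of the following cases, Algorithm 1, with the margin $\gamma$ of Lemma 2, outputs exactly the layers of the graph with probability at least $1-\delta$.*

*(i) Bounded depth, any coupling. The depth is at most $D$ and $n\ge d^C/\delta$. Here $M$ and $C$ depend only on $D,L,\rho,\kappa$ and a prescribed $\eta>0$. On the same event, $\|\hat f_j-f_j\|\le\eta$ and $\|\hat s_j-s_j\|\le\eta$ for every $j$.*

*(ii) Weak coupling, any depth. We have $\rho\le c\kappa^6$, $M=\lceil C\kappa^{-4}\rceil$ and $n\ge(Md)^{CM}/(\rho^4\delta)$. Here $c,C>0$ depend only on $L$.*

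*Proof.* Constants below depend only on the parameters allowed in the respective case.

*Approximation.* Fix $A=A_l$ and $j\in A$. In the marginal on $A$,
$$\nabla_x\big(s_j+x_j/\sigma_j^2\big)=-\big(\nabla S^\top\nabla S-\Sigma^{-2}\big)e_j+\sum_i\frac{\xi_i}{\sigma_i}\nabla\partial_jf_i .$$
The first term has norm at most $L^2(2\rho+\rho^2)$. The sum consists of martingale differences, so by (A2) its $L^2$ norm is at most $L\rho$. Also $|\nabla f_j|\le\rho$, and $T$ has a bounded Lipschitz constant in both cases. As functions of $\xi$, both $f_j$ and $s_j+X_j/\sigma_j^2$ are therefore regular, with gradient norm at most $C_0\rho$.

Suppose that (4) holds on every ancestral set, and put $\varepsilon=C_0\rho\omega$. Then $s_j$ is within $\varepsilon$ of $\mathcal P_M(A)$. If $j$ is a leaf of $A$, then $A\setminus j$ is ancestral, so $f_j$ is within $\varepsilon$ of $\mathcal P_M(A\setminus j)$.

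We arrange that $L^4\varepsilon^2\le\gamma/4$. In case (i), Theorem 1 allows this, together with $\varepsilon\le\eta/2$. In case (ii), Lemma 2 shows that it suffices for $\omega$ to be a small multiple of $\kappa^2$. Lemma 5 with $\lambda=2L^2\rho$ provides this, if $C$ is large and then $c$ is small.

*Separation.* Let $J_j^M$ and $v_j^M$ be the population versions of $\hat J_j$ and $\hat v_j$. By (2), $J_j-\varepsilon^2\le J_j^M\le J_j$. We always have $v_j^M\ge v_j\ge K^{-2}$, and for a leaf $v_j^M\le\sigma_j^2+\varepsilon^2$. By Lemma 2, $J_j^M-1/v_j^M$ is at most $\gamma/4$ for leaves and at least $3\gamma/4$ for all other nodes.

*Conditioning.* The algorithm is equivariant under translations, so we may assume $\mathbb EX=0$. Each $Y_i$ is then a centered Lipschitz function of $\xi$, so $\|Y^\alpha\|\le(CM)^{M}$ for $\deg\alpha\le2M$. We claim that every $P=\sum c_\alpha y^\alpha\in\mathcal P_M$ satisfies
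$$\textstyle\sum_\alpha|c_\alpha|\le Q\,\|P(Y)\|,\tag{6}$$
with $Q=d^{C}$ in case (i) and $Q=(Md)^{CM}$ in case (ii).

In case (i), let $c^{(k)}$ collect the coefficients of type $k$. Project $P(Y)$ onto $\mathcal H_k$. By Lemma 3, monomials of smaller type contribute nothing, and those of type $k$ contribute $\sum c_\alpha H_\alpha$. Hence
$$|c^{(k)}|\le\|P(Y)\|+Cd^M\sum_{k'\succ k}|c^{(k')}|.$$
Descending induction over the at most $(M+1)^D$ types gives (6).

In case (ii), Lemma 5 gives $\|(\partial^\alpha P)(Y)\|\le(4\sqrt M)^M\|P(Y)\|$ for all $\alpha$. Taylor's formula reads
$$\alpha!\,c_\alpha=\sum_\mu(\partial^{\alpha+\mu}P)(Y)\,(-Y)^\mu/\mu!\,.$$
Taking expectations and applying Cauchy–Schwarz gives (6).

*Sampling.* Let $0<\tau\le1/2$. By Chebyshev's inequality and a union bound, $n\ge(Md)^{CM}Q^4/(\tau^2\delta)$ observations suffice to estimate all moments of $Y$ of degree at most $2M$ within $\tau/(LMQ^2)$, with probability at least $1-\delta$. On this event, (6) gives, for all $P,P'\in\mathcal P_M$,
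$$|(\hat{\mathbb E}-\mathbb E)PP'|\le\tau\|P\|\|P'\|,\qquad|(\hat{\mathbb E}-\mathbb E)\partial_jP|\le\tau\|P\|.$$
In an $L^2$-orthonormal basis, each quadratic problem in Algorithm 1 thus has Gram matrix within $\tau$ of the identity. Its other coefficients are within $O(\tau)$ of their bounded population values. Its optimizer and optimal value are therefore accurate to $O(\tau)$.

Take $\tau$ to be a small multiple of $\gamma$, or of $\min(\gamma,\eta)$ in case (i). Then every test on every $A_l$ is correct, and by induction these are the sets that the algorithm visits. In case (i), the errors of $\hat f_j$ and $\hat s_j$ are at most $\varepsilon+O(\tau)\le\eta$. ∎

**Algorithm complexity.** The algorithm computes at most $(d+1)^{2M}$ empirical moments and solves at most $2d^2$ linear systems of size at most $(d+1)^M$. In both cases of Theorem 2, the number of arithmetic operations is polynomial in $n$ and $d$.

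### 3.4 Extension to the whole graph

Theorem 2 does not identify individual edges whose strength vanishes with $d$. More smoothness makes this possible, at any depth and for any stable coupling.

For $0<\beta\le1$, let $\mathcal A(L,\beta)$ be the class of models (1) such that $1/L\le\sigma_i\le L$ and $|\mathbb EX_i|\le L$ for all $i$, every edge $j\to i$ has $\nu(j,\{i\})\ge\beta$, and
$$\|(I-\nabla f(x))^{-1}\|_{\rm op}\le L,\qquad|\nabla^k\langle\theta,f\rangle(x)|\le L^kk!\tag{7}$$
for all $x$, all $k\ge1$ and all unit vectors $\theta$. The first bound holds for contractions, when $L$ is large enough. The second holds, for instance, for $f(x)=W_2\tanh(W_1x)$ with any number of hidden units and bounded spectral norms.

**Lemma 6.** *Two models in $\mathcal A(L,\beta)$ with different graphs are at total variation distance at least $c\beta^5$, where $c=c(L)>0$.*

*Proof.* As long as possible, delete a node that is a leaf with the same parents in both graphs. This does not increase the distance, and some nodes remain. Let $p,q$ be the remaining marginals, and let $j$ be a leaf for $q$. Write $\Delta_bg(x)=g(x+e_b)-g(x)$. We claim that, possibly after exchanging $p$ and $q$, some edge $a\to b$ of $p$ satisfies
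$$\Delta_b\Delta^2_{a,h}\log(p/q)=\sigma_b^{-2}\Delta^2_{a,h}f_b\quad\text{for all }h,\tag{8}$$
where $f_b$ and $\sigma_b$ belong to $p$.

If $j$ has children for $p$, let $a=j$ and let $b$ be its last child in a topological order. Then $\Delta^2_{a,h}\log q$ is constant. Otherwise $j$ is a leaf in both graphs and has a parent $a$ in only one, say that of $p$. We then let $b=j$, and $\Delta_b\log q$ does not depend on $x_a$. In both cases, the only factor of $p$ that involves both $x_a$ and $x_b$ is the conditional density of $X_b$. This proves (8).

Let $h$ attain $\nu(a,\{b\})$. Since $|\Delta^2_{a,h}f_b|\le2L$, the right side of (8) is at least $c\beta$ in absolute value with $p$-probability at least $c\beta^2$. The left side combines the values of $\log(p/q)$ at six shifts $X+z$ with $|z|^2\le2$. For one of these shifts, $X+z$ lies in $E=\{|\log(p/q)|\ge c\beta/8\}$ with probability at least $c\beta^2/6$. Lemma 1 gives $p(E)\ge c'\beta^4$. On $E$ we have $|p-q|\ge c'\beta p$, and the result follows. ∎

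**Theorem 3.** *There is an estimator that recovers the graph of every model in $\mathcal A(L,\beta)$, with probability at least $1-\delta$, from $n\ge d^{\,C\log^2(d/\beta)}\log(2/\delta)$ observations, where $C=C(L)$.*

*Proof.* We cover the class through the maps $T$. Let $t_k$ be the supremum over $\xi$ of the operator norm of $\nabla^kT:(\mathbb R^d)^{\otimes k}\to\mathbb R^d$. Condition (7) bounds the same norm of $\nabla^kf$. Operator norms are submultiplicative under composition and tensor products. Differentiating $T=f\circ T+\Sigma\xi$ therefore gives $t_1\le L^2$ and, for $k\ge2$,
$$t_k\le L\sum_{\pi}L^{|\pi|}|\pi|!\prod_{B\in\pi}t_{|B|},$$
where $\pi$ runs over the partitions of $\{1,\dots,k\}$ into at least two blocks. Hence $\sum t_kz^k/k!$ is dominated coefficientwise by the solution of $u=L^2z+L\sum_{r\ge2}(Lu)^r$ with $u(0)=0$. This solution is analytic near zero by the implicit function theorem, so $t_k\le C^kk!$.

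Iterating (3) yields $\|(1-\Pi_M)T_i\|\le C^kk!\,(2/M)^{k/2}$ for $k\le M/2$. This is at most $2^{-k}$ when $M=\lceil8C^2k^2\rceil$. Thus $\|T-\Pi_MT\|\le\varepsilon$ for some $M=O(\log^2(d/\varepsilon))$.

The maps $\Pi_MT$ lie in a ball of radius $C\sqrt d$ in a space of dimension at most $d(d+1)^M$. So the class has a subset $\mathcal N$ with
$$\log|\mathcal N|\le d(d+1)^M\log(Cd/\varepsilon),$$
such that every model $p$ has some $q\in\mathcal N$ with $\|T_p-T_q\|\le3\varepsilon$.

We convert this to a bound on divergences, in the manner of [12]. The normalizing constants cancel in the sum below, and $S_p,S_q$ are $K$-Lipschitz with $K=L(1+L)$. Hence
$$\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)=\tfrac12\mathbb E\big[|S_q(T_p\xi)|^2+|S_p(T_q\xi)|^2-2|\xi|^2\big]\le6K\sqrt d\,\varepsilon+9K^2\varepsilon^2 .$$

With probability at least $1-\delta$, the minimum distance estimator [13, Chapter 6] returns $\hat q\in\mathcal N$ with
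$$\mathrm{TV}(p,\hat q)\le3\min_{q\in\mathcal N}\mathrm{TV}(p,q)+C\sqrt{\log(2|\mathcal N|/\delta)/n}.$$
Take $\varepsilon$ to be a small multiple of $\beta^{10}/\sqrt d$. By Pinsker's inequality, the right side is below the bound of Lemma 6. Hence $\hat q$ has the graph of $p$. ∎

## 4 A lower bound

We now show that the restrictions in the two cases of Theorem 2 cannot both be dropped.

**Theorem 4.** *There are absolute constants $\rho_0,\kappa_0>0$ with the following property. Let $D\ge3$, $d\ge8D+2$, and*
$$m=\lfloor(d-2)/D\rfloor,\qquad k=\min\big(\lfloor2^{D/3}\rfloor,\lfloor m/8\rfloor\big).$$
*Suppose that an estimator returns a topological order with probability at least $2/3$ for every model of depth at most $D$ that satisfies (A1)–(A3) with $(L,\rho,\kappa)=(1,\rho_0,\kappa_0)$. Then it uses $n\ge\frac1{100}(m/2k)^{k/2}$ observations.*

*Proof.* All noise variances equal one, and constants are absolute.

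*Construction.* Take $m$ independent chains $Z_i^1\to\dots\to Z_i^D$, with standard Gaussian roots and link function $g(x)=3x+\sin x$. Since $g'\ge2$, induction shows that the density of $Z_i^l$ and its derivative are bounded by $2^{1-l}$.

Write $Z=(Z_i^{D-2})_{i\le m}$, and let $F$ be the distribution function of $Z_i$. The angles $2\pi F(Z_i)$ are independent and uniform. Define the unit vector
$$u(z)=m^{-1/2}\big(\cos2\pi F(z_i),\ \sin2\pi F(z_i)\big)_{i\le m}\in\mathbb R^{2m}.$$
Let $\Theta(z)=\langle G,u(z)^{\otimes k}\rangle$, where $G$ has independent standard complex Gaussian entries, and let $\Theta'$ be an independent copy. With $\psi(x,\theta)=\mathrm{Re}(e^{\mathrm ix}\theta)/\sqrt{1+|\theta|^2}$, add two nodes
$$X_a=\psi(0,\Theta'(Z))+\xi_a,\qquad X_b=\psi(X_a,\Theta(Z))+\xi_b .$$
Leave any remaining nodes isolated. The depth is $D$, with $Z_i^l\in B_l$, $a\in B_{D-1}$ and $b\in B_D$.

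*The assumptions hold with probability at least $0.95$.* Let $\|G\|_*$ be the supremum of $|\langle G,v_1\otimes\dots\otimes v_k\rangle|$ over real unit vectors. Such vectors satisfy $|\bigotimes v_r-\bigotimes v_r'|^2\le\sum_r|v_r-v_r'|^2$. The Sudakov–Fernique inequality therefore gives $\mathbb E\|G\|_*\le Ck\sqrt m$. By Markov's inequality, both tensors have norm $O(k\sqrt m)$ with probability at least $0.98$.

Both $\|\nabla u\|_{\rm op}$ and $|\partial_i^2u|$ are at most $C2^{-D}/\sqrt m$, and the mixed derivatives of $u$ vanish. On the above event,
$$|\nabla\Theta|+|\nabla\partial_i\Theta|\le Ck^32^{-D}\le C,$$
and likewise for $\Theta'$. Since $g$ and $\psi$ have bounded first and second derivatives, (A1) and (A2) hold with an absolute $\rho_0$.

For (A3), take $h=1$. The second differences of $g$ and of $\psi(\cdot,\theta)$ are $-2(1-\cos1)$ times $\sin x$ and $\psi(x,\theta)$, respectively. Moreover, $\mathbb E\sin^2(t+\xi_1)\ge(1-e^{-2})/2$ for every $t$. This settles the chain nodes, and shows that
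$$\nu(a,\{b\})^2\ge c\,\mathbb E_Z\big[|\Theta(Z)|^2/(1+|\Theta(Z)|^2)\big].$$
For each $z$, the probability that $|\Theta(z)|^2\le0.01$ is at most $0.01$. By Markov's inequality, $\mathbb P_Z(|\Theta(Z)|^2>0.01)\ge1/2$ with probability at least $0.98$ over $G$. Then (A3) holds with an absolute $\kappa_0$.

*The edge $a\to b$ is hidden.* Condition on the chains in all $n$ observations. The values of $\Theta$ at the sample points are Gaussian with covariance $\Omega_{tt'}=\langle u_t,u_{t'}\rangle^k$. For $t\ne t'$, the inner product is an average of $m$ independent symmetric variables bounded by one. Its moment of order $2k$ is thus at most $(2k/m)^k$, and
$$\mathbb E|\Omega-I|\le n(2k/m)^{k/2}.$$

We have $\mathrm{TV}(\mathcal N(0,\Omega),\mathcal N(0,I))\le2|\Omega-I|$. This follows from Pinsker's inequality if $|\Omega-I|\le1/2$, and is trivial otherwise. Apply it to the real and imaginary parts of $\Theta$ and $\Theta'$. If $n$ is below the stated bound, the law of the data, averaged over the model, is within $0.08$ of the law obtained by drawing all values of $\Theta$ and $\Theta'$ independently.

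Under this second law, rotation invariance makes $X_a$ and $X_b$ independent, identically distributed, and independent of the other nodes. So the same law arises from the construction with $a$ and $b$ exchanged. Under it, the estimator chooses one of the two relative orders of $a$ and $b$ with probability at most $1/2$. For the construction having that order, its average success probability is at most $0.58<0.95\cdot\frac23$. This is a contradiction. ∎

**Discussion:** For fixed $D$, the bound is of order $d^{\lfloor2^{D/3}\rfloor/2}$. The classes increase with $D$, so no polynomial sample size suffices when $D\to\infty$, however slowly. At $D=\lceil3\log_2d\rceil$, the bound is $2^{\Omega(d/\log d)}$.

## 5 Related work

**Causal discovery for non-linear additive noise models.** The leaf criterion and the last-child argument used in Lemma 6 come from SCORE [3]. Montagna et al. [14] compare the score with a regression residual, as Lemma 2 also does. Zhu et al. [6] give finite-sample bounds for SCORE with neural networks. They assume a Lipschitz score and a curvature margin on every edge, and their score error involves the covering number of the network class.

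Gao et al. [5] recover layers in polynomial time under equal variances, with a nonparametric sample bound exponential in $d$. Other guarantees restrict the links to be additive [4], linear [15] or generalized linear [16]. Theorem 2 needs no such form, no sparsity and no equality of variances. In exchange, it bounds the operator norm of $\nabla f$ and restricts either the depth or the coupling.

**Polynomial approximation and score estimation.** Learning through Hermite expansions is standard for Gaussian inputs [7]. Bizeul and Klartag [17] study polynomial regression of Lipschitz functions under log-concave measures. Polynomial approximations of noise-smoothed scores appear in [18], for Gaussian mixtures, and in [19], which separates learning a distribution from learning its score. The technique behind Lemma 4 is known from work on clustering [10, 11]. The new step in Theorem 1 is to combine it with the triangularity of Lemma 3 and an induction over types.

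## 6 Conclusion

A large number of parents does not by itself make nonparametric causal discovery intractable. Under dimension-free regularity and a margin of non-linearity, score matching with polynomials finds the causal order in polynomial time whenever the graph is shallow or the coupling is weak. When long chains amplify their inputs, no estimator can succeed with polynomially many samples.

**Future work.** The degree in Theorem 1 is defined by a nested recursion and is far larger than Theorem 4 requires. Its true growth is open. We also do not know whether Theorem 1 holds at all depths when $S$ and $T$ have bounded Lipschitz constants, or whether the sample size of Theorem 3 can be attained in comparable time.
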